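# Optimal distribution-free rates for V-statistics of linear long-memory sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear long-memory sequence with positive coefficients $s^{-\beta}\ell(s)$, and let $a_n$ be the rate of weak convergence of its empirical process. We ask for the largest $p$ such that a V-statistic of degree $d\ge2$, with a measurable kernel of polynomial growth that is not a.e. constant, has root mean squared error $O(a_n^{-p})$ for every smooth, rapidly decreasing innovation density. If $2d(2\beta-1)<1$, the answer is $d$ when the mean is arbitrary, $d+1$ when the mean is zero, and $\max\{2d,d(d+1)/2\}$ under symmetry about zero. For bounded kernels it is $2$, $2$ and $d(d+1)/2$. Larger exponents are impossible for every $\beta\in(1/2,1)$. The exponent $d(d+1)/2$ is attained by Wronskian determinants of sample means.

## 1. Introduction

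The asymptotic theory of U- and V-statistics under long memory starts with Dehling and Taqqu [9, 10], who considered Gaussian subordination; see also Lévy-Leduc et al. [14]. For linear processes
$$X_t=\mu+\sum_{s=0}^\infty b_s\varepsilon_{t-s},\qquad b_s=s^{-\beta}\ell(s)\ \ (s\ge1),\qquad \tfrac12<\beta<1,\tag{1}$$
it has been developed by Hsing and Wu [13] and Beutner and Zähle [7], among others. Let $F$ be the distribution function (df) of $X_t$ and $\hat F_n$ the empirical df of $X_1,\dots,X_n$. The empirical process converges at the rate $a_n:=n^{\beta-1/2}/\ell(n)$. However, the V-statistic $V_g(\hat F_n)$, which estimates
$$V_g(F):=\int g(x_1,\dots,x_d)\,dF(x_1)\cdots dF(x_d),$$
may converge faster.

For $d=2$, Beutner and Zähle [7] present examples with the rates $a_n^2$, $a_n^3$ and $a_n^4$. They emphasize that the sample variance has the rate $a_n^2$ for every $F$, which makes the result usable without knowledge of $F$. Their example for $a_n^3$ needs symmetry together with $\mathbb E|X_1|=1$. Their example for $a_n^4$, a test statistic for symmetry, is stated for all symmetric $F$. That example contains a sign error, and its true rate is $a_n^2$; see Example 3.5.

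In this article we determine how far such examples can be improved. For a single $F$ the degree imposes no limit: the sample mean of the $p$th Appell polynomial of $F$ has the rate $a_n^p$ whenever $p(2\beta-1)<1$. We therefore ask which rates one kernel can achieve for *all* $F$ in a non-parametric model. For kernels of polynomial growth, smooth and rapidly decreasing innovation densities, and $2d(2\beta-1)<1$, the optimal exponents in mean square are those of Table 1.

**Table 1.** The optimal exponent $p^*$ for kernels of degree $d\ge 2$

| Model | All kernels | Bounded kernels |
|---|---|---|
| $\mathcal M_{\rm loc}$: arbitrary mean | $d$ | $2$ |
| $\mathcal M_{\rm cen}$: mean zero | $d+1$ | $2$ |
| $\mathcal M_{\rm sym}$: symmetric about zero | $\max\{2d,\ d(d+1)/2\}$ | $d(d+1)/2$ |

For $d=2$ the three rates of [7] are thus exactly the optimal rates of the three models. On $\mathcal M_{\rm cen}$, the rate $a_n^3$ is attained by essentially one kernel. On $\mathcal M_{\rm sym}$, the rate $a_n^4$ is attained only by harmonic polynomials. As the degree increases, the exponent for bounded kernels stays at $2$ without symmetry, but grows quadratically with symmetry.

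The closest earlier results that we know are those of Bai and Taqqu [4, 5]. They show that Hermite and power ranks larger than one are unstable under small shifts of the data, which corresponds to the case $d=1$ of the first row of Table 1. Beran and Ghosh [6] observed that estimating mean and variance accelerates tests for normality under long memory. We are not aware of an earlier bound on distribution-free rates for $d\ge2$.

Our approach is as follows. The rate is governed by the first non-vanishing derivative of $y\mapsto\int g(x+y)\,dF^{\otimes d}(x)$ at zero. If the derivatives of low order vanish for all $F$ in a model, then $g$ solves a system of differential equations with constant coefficients. We analyze this system by means of symmetric polynomials.

Section 2 contains the definitions and the main results. In Section 3 we bound the error from above and below for a fixed $F$. In Section 4 we construct the optimal kernels and prove the main results.

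## 2. The notions of rank and distribution-free rate

The following assumption is in force throughout.

**Assumption 2.1.** In (1), all $b_s$, $s\ge0$, are positive and $\ell$ is slowly varying. The $\varepsilon_j$ are i.i.d. with mean zero, variance $\sigma^2$ and a density in the Schwartz space.

The coefficients are fixed. A *member* of a model is a pair consisting of $\mu$ and the law of $\varepsilon_0$. The model $\mathcal M_{\rm loc}$ contains all such pairs. The model $\mathcal M_{\rm cen}$ contains those with $\mu=0$, as in [7]. The model $\mathcal M_{\rm sym}$ contains those with $\mu=0$ and symmetric $\varepsilon_0$.

A *kernel* is a symmetric measurable function $g:\mathbb R^d\to\mathbb R$ with $|g(x)|\le C(1+|x|)^\lambda$ for some $C,\lambda\ge0$. It is *trivial* if it is constant Lebesgue-a.e. We say that $g$ *attains the rate $a_n^p$ on a model* if $a_n^p(V_g(\hat F_n)-V_g(F))$ is bounded in probability for each member. No uniformity over the model is required.

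Since $F$ has a Schwartz density, the numbers
$$c_k(g,F):=\partial_y^k\int g(x+y)\,dF^{\otimes d}(x)\Big|_{y=0},\qquad k\in\mathbb N_0^d,$$
are well defined. They are symmetric in $k$. The *rank* $r(g,F)$ is the smallest $|k|=k_1+\dots+k_d\ge1$ with $c_k(g,F)\neq0$, and is $\infty$ if there is none. For $d=1$ this is the power rank of Ho and Hsing [12].

**Theorem 2.2.** *Let $d\ge2$. Fix a model and a class of kernels in Table 1, and let $p^*$ be the corresponding entry.*

(i) *For every $\beta\in(\frac12,1)$ and every non-trivial kernel $g$ in the class, the model has a member for which*
$$\liminf_{n\to\infty}a_n^{2p^*}\operatorname{Var}[V_g(\hat F_n)]>0.$$
*If $p^*(2\beta-1)<1$, this member can be chosen so that, in addition, $a_n^p(V_g(\hat F_n)-V_g(F))$ has a non-degenerate weak limit for some $p\le p^*$.*

(ii) *If $2d(2\beta-1)<1$, the class contains a non-trivial kernel $g$ such that $a_n^{p^*}(V_g(\hat F_n)-V_g(F))$ converges in distribution and with all moments for every member.*

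The second result identifies fast kernels. Write $m_k$ and $\kappa_k$ for the moments and cumulants of a law $\nu$. Every polynomial of total degree at most $d$ in the moments is of the form $V_g$ for a polynomial kernel $g$ on $\mathbb R^d$. The only term of degree $d+1$ in $\kappa_{d+1}$ is $(-1)^dd!\,m_1^{d+1}$. Hence there is a polynomial kernel $g^*$ on $\mathbb R^d$ with
$$V_{g^*}=\kappa_{d+1}-(-1)^dd!\,\kappa_1^{d+1}.\tag{2}$$
For odd smooth functions $h_1,\dots,h_d$ whose derivatives have polynomial growth, define the Wronskian
$$W_h(\nu):=\det\Big(\int h_i^{(j-1)}\,d\nu\Big)_{i,j=1}^d.\tag{3}$$
Then $W_h=V_g$, where $g$ is the symmetrization of $\det(h_i^{(j-1)}(x_j))$.

**Theorem 2.3.** *Let $g$ be a kernel of degree $d\ge2$, and let $p\in\mathbb N$ satisfy $p(2\beta-1)<1$.*

(i) *Let $p\ge3$. Then $g$ attains $a_n^p$ on $\mathcal M_{\rm loc}$ if and only if $g$ is a.e. equal to a polynomial kernel $w$ such that $V_w$ is a polynomial in $\kappa_p,\kappa_{p+1},\dots$*

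(ii) *Let $p=d+1$. Then $g$ attains $a_n^p$ on $\mathcal M_{\rm cen}$ if and only if $g$ is a.e. a linear combination of $1$ and $g^*$.*

(iii) *Let $d=2$ and $p=4$. Then $g$ attains $a_n^p$ on $\mathcal M_{\rm sym}$ if and only if $g$ is a.e. a finite linear combination of the functions $\operatorname{Re}(x_1+\mathrm ix_2)^{4k}$, $k\in\mathbb N_0$.*

(iv) *Let $d\ge4$ and $p=d(d+1)/2$, and let $g$ be a polynomial. Then $g$ attains $a_n^p$ on $\mathcal M_{\rm sym}$ if and only if $V_g$ is a constant plus a linear combination of Wronskians (3) of odd polynomials.*

**Remark 2.4.** (i) The U-statistic with kernel $g$ differs from $V_g(\hat F_n)$ by $O(1/n)$ in every $L^\rho$, $\rho<\infty$. All statements about rates $a_n^p=o(n)$ therefore hold for U-statistics too.

(ii) The theorems concern these plug-in estimators and are not minimax bounds. For $2d(2\beta-1)\ge1$ we do not claim that every entry of Table 1 is attained.

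## 3. The rank: Expansion, lower bound, and an example

In this section the member is fixed and $d\ge1$. Let $A_k$ be the Appell polynomials of $F$, given by $A_0=1$, $A_k'=kA_{k-1}$ and $\mathbb E[A_k(X_0)]=0$ for $k\ge1$. Set
$$\eta_{n,k}:=\frac1{k!\,n}\sum_{t=1}^nA_k(X_t).$$
For one two-sided Brownian motion $B$ and $1\le k<1/(2\beta-1)$, set
$$Z_k:=\int_{z_1<\dots<z_k}\Big\{\int_0^1\prod_{j=1}^k(v-z_j)_+^{-\beta}\,dv\Big\}\,B(dz_1)\cdots B(dz_k).$$
Further, let $Z_0:=1$ and $Z_k:=0$ for $k<0$. We use the known fact that
$$(a_n^k\eta_{n,k})_{k=1}^p\ \xrightarrow{\ \mathsf d\ }\ (\sigma^kZ_k)_{k=1}^p\qquad\text{if }p(2\beta-1)<1.\tag{4}$$
Indeed, by Avram and Taqqu [2], Theorem 2 and its proof, $A_k(X_t)/k!$ may be replaced in (4) by $\sum_{s_1<\dots<s_k}\prod_jb_{s_j}\varepsilon_{t-s_j}$. The joint convergence for these multilinear forms is proved in Bai and Taqqu [3].

### 3.1. Expansion of the V-statistic

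The next theorem is obtained by applying the martingale method of Ho and Hsing [12] and Wu [17] to one variable at a time.

**Theorem 3.1.** *Let $g$ be a kernel, and let $p\in\mathbb N$ satisfy $p(2\beta-1)<1$. For every $\rho\in[2,\infty)$ we have $\|\eta_{n,k}\|_\rho=O(a_n^{-k})$ for $k\le p$, and*
$$\Big\|V_g(\hat F_n)-V_g(F)-\sum_{1\le|k|\le p}c_k(g,F)\prod_{i=1}^d\eta_{n,k_i}\Big\|_\rho=o(a_n^{-p}).\tag{5}$$
*In particular, if $r(g,F)\ge p$, then, in distribution and with all moments,*
$$a_n^p\big(V_g(\hat F_n)-V_g(F)\big)\longrightarrow\sigma^p\sum_{|k|=p}c_k(g,F)\prod_{i=1}^dZ_{k_i}.\tag{6}$$

For the proof, let $\mathcal F_t:=\sigma(\varepsilon_j:j\le t)$, $R_{t,L}:=\sum_{s\ge L}b_s\varepsilon_{t-s}$ and $\tau_L^2:=\sum_{s\ge L}b_s^2$. Burkholder's inequality gives $\|R_{t,L}\|_\rho\le C_\rho\tau_L$.

**Lemma 3.2.** *Let $r\ge1$. Let $h(x',x)$ be a measurable function of polynomial growth on $\mathbb R^e\times\mathbb R$, $e\ge0$, with $c_k(h(x',\cdot),F)=0$ for all $x'$ and $0\le k<r$. Let $X'$ consist of $e$ observations with indices at most $t_0$. Then, for $0\le t_0\le t_1\le n$ and $\rho\in[2,\infty)$,*
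$$\Big\|\sum_{t_0<t\le t_1}h(X',X_t)\Big\|_\rho\le C\sum_{L=1}^n\tau_L^r+C\sqrt n\sum_{L=0}^nb_L\tau_L^{r-1},\tag{7}$$
*where $C$ depends neither on $n$ nor on the indices.*

**Proof.** For $L\ge1$ put $h_L(x',y):=\mathbb E[h(x',X_0-R_{0,L}+y)]$. Derivatives in $y$ can be moved onto the density of $b_0\varepsilon_0$. Hence, for some $\lambda$, all $k\le r$, and uniformly in $L$,
$$|h_L^{(k)}(x',y)|\le CK(1+|y|)^\lambda,\qquad K:=(1+|x'|)^\lambda.$$
For $k<r$, the assumption and Taylor's formula give
$$0=\mathbb E[h_L^{(k)}(x',R_{0,L})]=\sum_{j=k}^{r-1}h_L^{(j)}(x',0)\frac{\mathbb E[R_{0,L}^{j-k}]}{(j-k)!}+O(K\tau_L^{r-k}).$$
Downward induction on $k$ yields $|h_L^{(k)}(x',0)|\le CK\tau_L^{r-k}$. A second use of Taylor's formula then gives
$$|h_L^{(k)}(x',y)|\le CK(\tau_L+|y|)^{r-k}(1+|y|)^\lambda,\qquad k=0,1.\tag{8}$$

For $1\le L\le t-t_0$ we have $\mathbb E[h(X',X_t)\mid\mathcal F_{t-L}]=h_L(X',R_{t,L})$. With $P_j:=\mathbb E[\,\cdot\mid\mathcal F_j]-\mathbb E[\,\cdot\mid\mathcal F_{j-1}]$, it follows that
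$$h(X',X_t)=h_{t-t_0}(X',R_{t,t-t_0})+\sum_{L=0}^{t-t_0-1}P_{t-L}h(X',X_t).$$
By (8) and Hölder's inequality, the first term has $L^\rho$-norm at most $C\tau_{t-t_0}^r$.

For $L\ge1$, compare $h_L(X',R_{t,L})$ with the variable obtained by replacing $\varepsilon_{t-L}$ by an independent copy. The mean value theorem and (8) give
$$\|P_{t-L}h(X',X_t)\|_\rho\le Cb_L\tau_L^{r-1}.$$
For $L=0$ this bound is trivial. For fixed $L$ these variables are martingale differences in $t$, so Burkholder's inequality yields (7). ∎

**Proof of Theorem 3.1.** We have $\tau_L\asymp a_L^{-1}$ and $b_L=L^{-1/2}a_L^{-1}$. By Karamata's theorem, the right-hand side of (7) is $O(na_n^{-r})$ for $r\le p$. For $r=p+1$ it is $o(na_n^{-p})$, because $\tau_L\to0$ and both series diverge for $r=p$. Since $c_j(A_k,F)=k!\,\mathbb 1_{\{j=k\}}$, the bound for $\eta_{n,k}$ follows.

Let $\Pi h:=\sum_{k=0}^pc_k(h,F)A_k/k!$, and let $\Pi_i$ denote this operator acting on the $i$th variable. Then
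$$\tilde g:=g-\Pi_1\cdots\Pi_dg=\sum_{i=1}^d(1-\Pi_i)\Pi_{i+1}\cdots\Pi_dg.$$
The $i$th summand is a finite sum of functions $h(x_1,\dots,x_i)\prod_{j>i}A_{k_j}(x_j)$, where $h$ satisfies the assumptions of Lemma 3.2 with $r=p+1$. As $\tilde g$ is symmetric,
$$V_{\tilde g}(\hat F_n)=d!\,n^{-d}\sum_{t_1<\dots<t_d}\tilde g(X_{t_1},\dots,X_{t_d})+O(1/n)\quad\text{in }L^\rho.$$
In the $i$th summand we sum over $t_i$ first, keeping the other indices fixed. Lemma 3.2 and Hölder's inequality give $\|V_{\tilde g}(\hat F_n)\|_\rho=o(a_n^{-p})$.

The V-statistic with kernel $\Pi_1\cdots\Pi_dg$ equals $\sum_{k\in\{0,\dots,p\}^d}c_k(g,F)\prod_i\eta_{n,k_i}$. Its terms with $|k|>p$ are $O(a_n^{-p-1})$ in $L^\rho$. This proves (5), and (6) follows from (4) and the moment bounds. ∎

### 3.2. A lower bound for the variance

We say that a member has a *normal component* if $\varepsilon_j=\gamma_j+\xi_j$, where $(\gamma_j)$ and $(\xi_j)$ are independent i.i.d. sequences and $\gamma_j\sim N(0,\sigma_0^2)$ with $\sigma_0>0$. The following bound is of the type introduced by Bhattacharyya [8]. It holds for every $\beta\in(\frac12,1)$.

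**Theorem 3.3.** *If the member has a normal component and $r:=r(g,F)<\infty$, then*
$$\liminf_{n\to\infty} a_n^{2r}\operatorname{Var}[V_g(\hat F_n)]>0.$$

**Proof.** Let $\psi$ be continuous with compact support, and put $w_j:=n^{-1/2}\psi(j/n)$. Let $M_n(\theta)$ be the expectation of $V_g(\hat F_n)$ after each $\gamma_j$ has been replaced by $\gamma_j+\theta w_j$. The normal variable $S:=\sigma_0^{-2}\sum_jw_j\gamma_j$ has bounded variance $s_n^2$, and
$$M_n(\theta)=\mathbb E\big[V_g(\hat F_n)e^{\theta S-\theta^2s_n^2/2}\big].$$
The $r$th derivative of the exponential at $\theta=0$ has mean zero and variance $r!\,s_n^{2r}$. Thus
$$|M_n^{(r)}(0)|^2\le C\operatorname{Var}[V_g(\hat F_n)].\tag{9}$$

We now compute $M_n^{(r)}(0)$ directly. The replacement turns $X_t$ into $X_t+\theta y_{n,t}/a_n$, where
$$y_{n,t}=\frac1{nb_n}\sum_{s\ge0}b_s\psi\Big(\frac{t-s}n\Big).$$
By Karamata's theorem and the uniform continuity of $\psi$,
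$$\max_{1\le t\le n}|y_{n,t}-y(t/n)|\to0,\qquad y(v):=\int_0^\infty z^{-\beta}\psi(v-z)\,dz.$$

Write $X_t=\Gamma_t+\Xi_t$ with $\Gamma_t:=\sum_sb_s\gamma_{t-s}$. For $e\le d$ distinct times, the covariance matrix $\Sigma$ of the $\Gamma_t$ has bounded entries and determinant at least $(\sigma_0b_0)^{2e}$. It therefore ranges over a relatively compact set of positive definite matrices. Let $\varphi_\Sigma$ be the corresponding normal density. For distinct $t_1,\dots,t_d$,
$$\partial_z^k\,\mathbb E[g(X_{t_1}+z_1,\dots,X_{t_d}+z_d)]\Big|_{z=0}=\mathbb E\big[(g*\partial^k\varphi_\Sigma)(\Xi_{t_1},\dots,\Xi_{t_d})\big].\tag{10}$$
The function $(g*\partial^k\varphi_\Sigma)(x)$ is continuous in $(\Sigma,x)$ and of polynomial growth in $x$, uniformly in $\Sigma$. Hence (10) is uniformly bounded. The same argument in fewer variables bounds the derivatives for tuples with ties.

As $\min_{i\ne j}|t_i-t_j|\to\infty$, the matrix $\Sigma$ tends to $\operatorname{Var}[\Gamma_0]$ times the identity. Moreover, $(\Xi_{t_1},\dots,\Xi_{t_d})$ converges in law to an i.i.d. vector, as one sees by truncating the moving average. All moments are bounded, so (10) tends to $c_k(g,F)$. Averaging over the tuples, we obtain
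$$\frac{a_n^r}{r!}M_n^{(r)}(0)\longrightarrow Q(y):=\sum_{|k|=r}c_k(g,F)\prod_{i=1}^d\frac1{k_i!}\int_0^1y(v)^{k_i}\,dv.$$

In view of (9), it remains to find $\psi$ with $Q(y)\neq0$. We have $Q(y)=V_w(\nu_y)$, where $w$ is a non-zero symmetric polynomial and $\nu_y$ is the law of $y$ under Lebesgue measure on $[0,1]$. Recall from Halmos [11] that, for symmetric $w$,
$$V_w(\nu)=0\text{ for all finitely supported laws }\nu\quad\Longrightarrow\quad w=0.\tag{11}$$
(Consider the coefficient of $\theta_1\cdots\theta_d$ in the homogeneous polynomial $V_w(\sum_i\theta_i\delta_{x_i})$.) So $Q$ is non-zero at some step function.

The functional $Q$ is continuous on $L^r[0,1]$, and the polynomials without constant term are dense in this space. Each of them is a possible $y$. Indeed, for $j\ge1$, choosing $\psi(z)=z_+^{j+\beta-1}$ on $(-\infty,1]$ makes $y(v)$ a positive multiple of $v^j$ on $[0,1]$. ∎

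**Corollary 3.4.** *Let $p(2\beta-1)<1$. If $r(g,F)=p$, then the limit in (6) is non-degenerate. Consequently, $g$ attains $a_n^p$ on a model if and only if $r(g,F)\ge p$ for all its members.*

**Proof.** Let $(c_k)_{|k|=p}$ be a non-zero symmetric array. Under normal innovations, the kernel $\sum_{|k|=p}c_k\prod_iA_{k_i}(x_i)/k_i!$ has rank $p$ and coefficients $c_k$. By Theorem 3.3 and the convergence of moments in (6), the variable $\sum_{|k|=p}c_k\prod_iZ_{k_i}$ has positive variance. This proves the first assertion. The second follows from (6), applied with $\min\{p,r(g,F)\}$ in place of $p$. ∎

**Example 3.5 (Test for symmetry).** The statistic $T_n=\int_0^\infty(\hat F_n(-t)-1+\hat F_n(t-))^2\,dt$ has the kernel
$$g(x_1,x_2)=\tfrac12\big(|x_1+x_2|-|x_1-x_2|\big).$$
In the sense of distributions, $\partial_1\partial_2g=\delta(x_1-x_2)+\delta(x_1+x_2)$. In Example 3.14 of [7] the second term carries a minus sign, and this produces the rate $a_n^4$ in Example 4.9 there.

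Let $F$ have a symmetric density $f$. As $g$ is odd in each variable, $c_{(k,0)}=c_{(0,k)}=0$ for all $k$. On the other hand, $c_{(1,1)}=2\int f^2>0$. So the rank is $2$, and for $\beta<3/4$ Theorem 3.1 gives
$$a_n^2T_n\ \xrightarrow{\ \mathsf d\ }\ 2\sigma^2Z_1^2\int f(x)^2\,dx.$$

## 4. The use of symmetric polynomials for distribution-free rates

Let $\Lambda$ be the algebra of real symmetric polynomials in $d$ variables, and $\Lambda_j$ its homogeneous part of degree $j$. It is generated by the power sums $\pi_k:=\sum_ix_i^k$, $1\le k\le d$, and also by the elementary symmetric polynomials $e_1,\dots,e_d$. Note that $\pi_2(\partial)$ is the Laplacian $\Delta$.

We write $w^{\rm ev}$ for the average of a function $w$ over the $2^d$ sign changes of its arguments. The algebra $\Lambda^{\rm ev}$ of symmetric polynomials that are even in each variable is generated by $\pi_2,\pi_4,\dots,\pi_{2d}$. Finally, we set $N:=d(d+1)/2$.

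For $w\in\Lambda$ and a law $\nu$ with all moments, Taylor's formula and the definition of the cumulants give
$$V_w(\nu)=\Big[\exp\Big(\sum_{k\ge1}\frac{\kappa_k}{k!}\pi_k(\partial)\Big)w\Big](0).$$
Regarding $V_w$ as a polynomial in the cumulants, we obtain
$$V_{\pi_k(\partial)w}=k!\,\frac{\partial V_w}{\partial\kappa_k}.\tag{12}$$
Products of power sums span $\Lambda$, and $c_k(w,F)$ is symmetric in $k$. Therefore $r(w,F)$ is the smallest weight $k_1+\dots+k_j\ge1$ for which $\partial^jV_w/\partial\kappa_{k_1}\cdots\partial\kappa_{k_j}$ does not vanish at $F$.

### 4.1. Examples attaining the optimal rates

**Example 4.1 (Arbitrary mean).** The cumulant $\kappa_d$ has degree $d$ in the moments, and by (12) its rank is $d$ at every $F$. The bounded kernel $\sum_{i<j}\cos(x_i-x_j)$ is annihilated by $\pi_1(\partial)$, so its rank is at least $2$ at every $F$.

**Example 4.2 (Mean zero).** By (2) and (12), the kernel $g^*$ has rank $d+1$ whenever $\kappa_1=0$. For $d=2$,
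$$g^*(x_1,x_2)=\tfrac12(x_1^3+x_2^3)-\tfrac32x_1x_2(x_1+x_2).$$

**Example 4.3 (Symmetry, scaling sequence $(a_n^{2d})$).** Express $\kappa_{2d}$ through the moments and set all odd moments equal to zero. The result has degree $d$ in the even moments, so it equals $V_w$ for some $w\in\Lambda^{\rm ev}$.

For symmetric $F$ and $q\in\Lambda$ we have $V_{q(\partial)w}(F)=V_{q^{\rm ev}(\partial)w}(F)$. Hence only derivatives with respect to even cumulants matter. Since $V_w=\kappa_{2d}$ when the odd cumulants vanish, the rank is $2d$ at every symmetric $F$. For $d=2$ we get $w=\frac12\operatorname{Re}(x_1+\mathrm ix_2)^4$.

For $d\ge4$, the Wronskians (3) are faster than the kernel of Example 4.3.

**Theorem 4.4.** *Let $(2d-1)(2\beta-1)<1$. For every member of $\mathcal M_{\rm sym}$ we have $W_h(F)=0$ and, in distribution and with all moments,*
$$a_n^{N}\,W_h(\hat F_n)\longrightarrow\sigma^N\det\big(\mathbb E[h_i^{(2j-1)}(X_0)]\big)_{i,j=1}^d\ \det\big(Z_{2i-j}\big)_{i,j=1}^d.\tag{13}$$

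**Proof.** The even-order derivatives of the $h_i$ are odd functions, so they have mean zero. In particular $W_h(F)=0$.

Put $D_{ij}:=\mathbb E[h_i^{(2j-1)}(X_0)]$. A linear transformation of $(h_1,\dots,h_d)$ with determinant one changes neither side of (13). We may thus assume that $D$ is upper triangular. Then $\mathbb E[h_i^{(k)}(X_0)]=0$ for all $k<2i-1$. Consider the matrix with entries
$$M_{ij}:=a_n^{2i-j}\int h_i^{(j-1)}\,d\hat F_n.$$
Since $\sum_i2i-\sum_jj=N$, its determinant is $a_n^NW_h(\hat F_n)$.

If $j<2i$, then $h_i^{(j-1)}$ has mean zero and rank at least $2i-j$, where $2i-j\le2d-1$. Theorem 3.1 for degree one gives $M_{ij}=D_{ii}a_n^{2i-j}\eta_{n,2i-j}+o(1)$ in every $L^\rho$. By the same theorem with $p=1$, we have $M_{ij}\to D_{ii}$ if $j=2i$ and $M_{ij}\to0$ if $j>2i$, again in every $L^\rho$. Now (13) follows from (4) and the Continuous Mapping theorem. The moments converge by Hölder's inequality. ∎

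The second determinant in (13) is the Jacobi–Trudi determinant of the partition $(d,d-1,\dots,1)$, evaluated at the $Z_k$. Up to normalization and a change of variables, it is one of the polynomials of Adler and Moser [1].

**Example 4.5 (Symmetry, bounded kernel).** Take $h_j(x)=\sin(jx)$. The kernel of $W_h$ is bounded and continuous. It is non-trivial, because $x\mapsto W_h(\delta_x)$ vanishes at zero and is the ordinary Wronskian of linearly independent analytic functions. By Vandermonde's formula, the first determinant in (13) is a non-zero multiple of $\prod_{j\le d}\mathbb E[\cos(jX_0)]$.

### 4.2. Reduction to polynomial kernels

Given a kernel $g$, let $u$ be its convolution with the standard normal density on $\mathbb R^d$. The function $u$ is entire, and its derivatives have polynomial growth on $\mathbb R^d$. Write its Taylor series as $u=\sum_{m\ge0}u_m$ with $u_m\in\Lambda_m$. Convolution with a normal density is injective on tempered distributions. In particular, $g$ is trivial if $u$ is constant.

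**Lemma 4.6.** *Suppose that $r(g,F)\ge p$ for all members with a normal component of one of the three models. Let $m\ge0$ and $q\in\Lambda_j$ with $1\le j<p$. Then:*

(a) *for $\mathcal M_{\rm loc}$, we have $q(\partial)u_m=0$;*

(b) *for $\mathcal M_{\rm cen}$, the polynomial $V_{q(\partial)u_m}$ vanishes on $\{\kappa_1=0\}$;*

(c) *for $\mathcal M_{\rm sym}$, we have $(q(\partial)u_m)^{\rm ev}=0$.*

**Proof.** We may assume $m\ge j$. Let the $\xi_i$ be i.i.d., bounded and centered, and symmetric in case (c). Let $\mu_0\in\mathbb R$ in case (a), and $\mu_0=0$ otherwise. For $\delta\in\mathbb R$, consider the member with $\mu=\delta\mu_0$ and $\varepsilon_i=\gamma_i+\delta\xi_i$, where $\sigma_0^2\sum_sb_s^2=1$.

Then $X_0$ is the sum of a standard normal variable and the independent variable $\delta Y$, where $Y:=\mu_0+\sum_sb_s\xi_{-s}$. With independent copies $Y_i$ of $Y$, the assumption gives
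$$\mathbb E\big[(q(\partial)u)(\delta Y_1,\dots,\delta Y_d)\big]=0\qquad\text{for all }\delta.$$
Differentiating $m-j$ times at $\delta=0$ shows that $V_{q(\partial)u_m}$ vanishes at the law of $Y$.

The cumulants of $Y$ are $\kappa_1=\mu_0$ and $\kappa_k=\kappa_k(\xi_0)\sum_sb_s^k$ for $k\ge2$, and these sums are positive. By varying the weights of $\xi_0$ on sufficiently many fixed points, we can make its moments of orders $2,\dots,m$ fill an open set. In case (c) the same holds for the even moments. Moments and cumulants are related by a triangular polynomial bijection.

Hence the polynomial $V_{q(\partial)u_m}$ vanishes identically in case (a), on $\{\kappa_1=0\}$ in case (b), and whenever all odd cumulants vanish in case (c). Now (a) follows from (11). So does (c), since $V_{w^{\rm ev}}(\nu)$ is the value of $V_w$ at the symmetrization of $\nu$. ∎

We equip the polynomials with the inner product $\langle v,w\rangle:=(v(\partial)w)(0)$. Distinct monomials are orthogonal, and multiplication by $q$ is adjoint to $q(\partial)$. The conclusion of Lemma 4.6(c) therefore implies
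$$u_m\perp q\Lambda^{\rm ev}\qquad\text{for all }q\in\Lambda_j,\ 1\le j<p.\tag{14}$$

Both parts of the next lemma are classical. The first belongs to the theory of harmonic polynomials of reflection groups; see Steinberg [16]. The second is familiar from the cohomology of the Lagrangian Grassmannian; see Pragacz [15]. We include the short proofs.

**Lemma 4.7.** (i) *If $w\in\Lambda$ and $\pi_k(\partial)w=0$ for $k=1,\dots,d$, then $w$ is constant.*

(ii) *With $e_I:=\prod_{k\in I}e_k$, we have $\Lambda=\sum_{I\subset\{1,\dots,d\}}e_I\Lambda^{\rm ev}$.*

**Proof.** (i) The polynomial $w$ is orthogonal to $\sum_{k\le d}\pi_k\Lambda$, which contains $w-w(0)$. So $w-w(0)$ has norm zero.

(ii) Let $e_0=1$, and $e_k=0$ for $k\notin\{0,\dots,d\}$. Comparing coefficients in $\prod_i(1+x_iz)\prod_i(1-x_iz)=\prod_i(1-x_i^2z^2)$ gives
$$e_k^2=e_k(x_1^2,\dots,x_d^2)-2\sum_{i\ge1}(-1)^ie_{k-i}e_{k+i}.$$
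Apply this identity to a repeated factor in a product of $e_k$'s of degree $m$. We obtain an element of $\Lambda^{\rm ev}$ times a product of lower degree, plus products of degree $m$ with a strictly larger sum of squared indices. That sum never exceeds $m^2$, so the procedure terminates. The claim follows by induction on $m$. ∎

Every $e_I$ has degree at most $N$, with equality only for $I=\{1,\dots,d\}$. This is the source of the quadratic exponent.

### 4.3. Proofs of the main results

**Proof of Theorem 2.2.** Part (ii) follows from Examples 4.1–4.3 with Theorem 3.1, and from Example 4.5 with Theorem 4.4.

For part (i), by Theorem 3.3 and Corollary 3.4 it suffices to find a member with a normal component and $r(g,F)\le p^*$. Suppose there is none. Then Lemma 4.6 applies with $p=p^*+1$. We show in each case that $g$ is trivial.

*As for $\mathcal M_{\rm loc}$ and all kernels:* By Lemmas 4.6(a) and 4.7(i), every $u_m$ is constant. So $u$ is constant.

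*As for $\mathcal M_{\rm cen}$ and all kernels:* We first use Lemma 4.6(b) only with $p=d+1$. Let $T:=V_{u_m}$. By (12), $\partial^jT/\partial\kappa_1^j$ vanishes on $\{\kappa_1=0\}$ for $j=1,\dots,d$. So $\kappa_1^d=m_1^d$ divides $\partial T/\partial\kappa_1=V_{\pi_1(\partial)u_m}$. The latter has total degree at most $d$ in the moments, and is therefore a constant multiple of $\kappa_1^d$.

By (2), there is a constant $c$ such that $T-cV_{g^*}$ does not depend on $\kappa_1$. Its derivatives with respect to $\kappa_2,\dots,\kappa_d$ vanish on $\{\kappa_1=0\}$, hence everywhere. By (12), (11) and Lemma 4.7(i), $u_m-cg^*$ is constant.

Since $g^*\in\Lambda_{d+1}$, it follows that $u$ is a linear combination of $1$ and $g^*$. By (2), (12) and $d\ge2$, the polynomial $g^*$ is harmonic, so convolution with the normal density leaves it unchanged. Thus
$$g\text{ is a.e. a linear combination of }1\text{ and }g^*.\tag{15}$$
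As $g^*$ has rank $d+1$ and $g$ has rank at least $d+2$, the coefficient of $g^*$ is zero.

*As for $\mathcal M_{\rm sym}$ and all kernels:* Since $p>2d$, we may take $q=\pi_2,\pi_4,\dots,\pi_{2d}$ in (14). This gives $u_m\perp\Lambda^{\rm ev}$ for $m\ge1$. Since $p>N$, we may also take $q=e_I$ for each $I\neq\emptyset$. Lemma 4.7(ii) now gives $u_m\perp\Lambda$, so $u_m=0$ for $m\ge1$.

*As for $\mathcal M_{\rm loc}$, $\mathcal M_{\rm cen}$ and bounded kernels:* It suffices to treat the smaller model $\mathcal M_{\rm cen}$. Summing Lemma 4.6(b) with $q=\pi_2$ over $m$ shows that $V_{\Delta u}(\nu)=0$ for all centered, finitely supported $\nu$. Every finitely supported law is a total variation limit of such laws, because it can be centered by adding a distant atom of small mass. Since $\Delta u$ is bounded, (11) yields $\Delta u=0$. By Liouville's theorem, the bounded function $u$ is constant.

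*As for $\mathcal M_{\rm sym}$ and bounded kernels:* Here $p=N+1\ge4$, so Lemma 4.6(c) gives $\Delta u^{\rm ev}=0$. By Liouville's theorem $u^{\rm ev}$ is constant, which means that $u_m\perp\Lambda^{\rm ev}$ for $m\ge1$. Together with (14) for $q=e_I$, $I\ne\emptyset$, and Lemma 4.7(ii), this gives $u_m=0$ for $m\ge1$. ∎

**Proof of Theorem 2.3.** By Corollary 3.4, attaining $a_n^p$ is equivalent to having rank at least $p$ throughout the model. The rank is unaffected by changing $g$ on a null set.

(i) Sufficiency follows from (12). Conversely, Lemma 4.6(a) gives $\pi_k(\partial)u=0$ for $1\le k<p$. Hence $\pi_k(\partial)g=0$ in the sense of distributions. In particular, $g$ is a harmonic tempered distribution. Its Fourier transform is supported at the origin, so $g$ is a.e. equal to a polynomial $w$. By (12), $V_w$ does not depend on $\kappa_1,\dots,\kappa_{p-1}$.

(ii) Sufficiency is Example 4.2. Necessity is (15), whose derivation used only $p=d+1$.

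(iii) For $q\in\Lambda_j$ with $1\le j\le3$, the polynomial $q^{\rm ev}$ is a multiple of $\pi_2$. Hence every harmonic $w\in\Lambda^{\rm ev}$ satisfies
$$(q(\partial)w)^{\rm ev}=q^{\rm ev}(\partial)w=0.\tag{16}$$
This proves sufficiency.

Conversely, Lemma 4.6(c) shows that $u_m^{\rm ev}$ is harmonic. By (14), (16) and $N=3$, the difference $u_m-u_m^{\rm ev}$ is orthogonal to $e_I\Lambda^{\rm ev}$ for all $I\neq\emptyset$. It is also orthogonal to $\Lambda^{\rm ev}$, so it vanishes by Lemma 4.7(ii).

Thus $u$ is harmonic, symmetric and even in both variables. As in (i), $g$ is a.e. a harmonic polynomial, and $g=u$ a.e. by the mean value property. The homogeneous harmonic polynomials of degree $m$ are spanned by the real and imaginary parts of $(x_1+\mathrm ix_2)^m$. Evenness in $x_2$ excludes the imaginary part, and invariance under rotation by a right angle forces $4\mid m$.

(iv) Sufficiency follows from Theorem 4.4. For necessity, note that $p=N>2d$. By (14), each $u_m$ with $m\ge1$ is orthogonal to
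$$J:=\sum_{I\neq\{1,\dots,d\}}e_I\Lambda^{\rm ev}.$$
Let $\mathcal A$ be the space of alternating polynomials that are odd in each variable. It is spanned by the determinants $\det(h_i(x_j))$ of distinct odd monomials $h_i$. Its non-zero elements therefore have degree at least $d^2$.

Let $v:=\det(x_j^{i-1})$ be the Vandermonde polynomial. Define $\Theta:\Lambda\to\mathcal A$ by letting $\Theta q$ be the part of $vq$ that is odd in each variable. This map is $\Lambda^{\rm ev}$-linear. It annihilates $J$, because $\deg(ve_I)<d(d-1)/2+N=d^2$ for $I\neq\{1,\dots,d\}$. It is onto, because every alternating polynomial is $v$ times a symmetric one. By Lemma 4.7(ii), it follows that $\Theta(e_1\cdots e_d)\neq0$ and $\ker\Theta=J$.

Working in each degree separately, we conclude that $u_m$ lies in the range of the adjoint of $\Theta$, which is $v(\partial)\mathcal A$. As $g$ is a polynomial, $g=e^{-\Delta/2}u$. The operator $\Delta$ commutes with $v(\partial)$ and preserves $\mathcal A$. So $g$ is a constant plus an element of $v(\partial)\mathcal A$. Finally, for $w=v(\partial)\det(h_i(x_j))$, expanding $v$ gives $V_w=d!\,W_h$. ∎
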